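\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textbf{#1}\enspace}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\lr}{lr}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\tr}{tr}

\title{An Elementary Proof of the Logarithmic-Product Bound\\ for List Replicability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

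\begin{abstract}
The list replicability number of a concept class is the length of the shortest
lists of accurate hypotheses to which a learner can confine its output. Zhang
proved that it is at most $805\ln(2m)\ln(2n)$ for $m$ concepts on $n$ points. We
give a short self-contained proof, with $196$ in place of $805$, that uses no
algebraic topology, Morse theory, or semialgebraic geometry. A volume estimate for
an explicit flow moves a grid off the convex hull of the class. Tietze's theorem,
applied one coordinate at a time, transfers this motion to a polyhedral model of
the hull and halves the dimension of the model. The errors of the successive
halvings form a geometric series.
\end{abstract}

\section{Introduction}
Two runs of a learning rule on independent samples need not return the same
hypothesis. A rule is list replicable if, for each distribution, nearly all runs
return a member of one short list of accurate hypotheses. The notion is due to
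Chase, Moran, and Yehudayoff~\cite{CMY23} and to Dixon, Pavan, Vander Woude, and
Vinodchandran~\cite{DPVV23}. Short lists correspond to covers of small
multiplicity, so bounding their length is a problem about dimension.

\subsection{Main results}
Let $\lr(C)$ be the list replicability number of a class $C$, and let $\LR(C)$ be
its counterpart for closed covers; both are defined in Section~\ref{sec:def}.
Zhang~\cite[Theorem 1.1]{Zhang} proved the following theorem with the constants
$805$ and $1548$, confirming a conjecture of Blondal, Hatami, Hatami, Lalov, and
Tretiak~\cite[Conjecture 1.17]{BHHLT}. Our purpose is to give a simpler proof.

\begin{theorem}[Logarithmic-product bound]\label{thm:main}
If $n\ge1$ and $C\subseteq\{\pm1\}^n$ has $m\ge1$ members, then
\[
 \lr(C)\le196\ln(2m)\ln(2n).
\]
In particular, $\lr(B)\le377\log_2N\log_2M$ for every $N\times M$ sign matrix $B$
with $N,M\ge2$. Both inequalities also hold with $\LR$ in place of $\lr$.
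\end{theorem}

We deduce it from a statement about polytopes. The width $w_k(P)$ is the infimum of
the $\ell_\infty$ errors with which the identity map of $P$ can be factored
continuously through a polyhedron of dimension at most $k$.

\begin{theorem}[Width bound]\label{thm:width}
If $P$ is the convex hull of $m\ge2$ points of $[-1,1]^n$, then for every integer
$s\ge1$,
\[
 w_{s+1}(P)<14\sqrt{\frac{\ln m\,\ln(2n)}{s}}.
\]
\end{theorem}

\subsection{Obstacles to the upper bound}
A set that misses a fine grid of flats of codimension $j$ can be rounded to a
polyhedron of dimension $j-1$. There are two obstacles to bringing $P$ into such a
position.

The first is to separate $P$ from the grid by a small motion. We do this by moving
the grid, which turns out to be the easier of the two objects to move.

The second is that this motion need not be injective, so it cannot be inverted to
give a motion of $P$. Its double points have codimension about $2j$, however, and a
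set of smaller dimension generically misses them. We therefore reduce the dimension
by only a factor of two at a time, and never have to resolve a multiple point.

\subsection{Relation to earlier work}
To our knowledge, the only earlier proof of the logarithmic-product bound is that
of~\cite[Sections 8--11]{Zhang}. It builds nested acyclic sets in the faces of a
cube by a staged attachment of weighted cells. Its tools include Morse theory with
barriers, semialgebraic triangulation, Hardt triviality, the Hurewicz and
Vietoris--Begle theorems, Alexander--Lefschetz duality, and obstruction theory. The
proof below needs Liouville's formula, Gr\"onwall's inequality, the regular value
theorem, and the theorems of Weierstrass and Tietze. The weaker bound
$O(\log^2m\log n)$ was obtained earlier by Zhang and was given a short proof by the
authors of~\cite{BHHLT}; see~\cite[Section 1.4]{Zhang}.

Several of our ingredients are known. The idea that a trace estimate produces the
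product of two logarithms is due to Frick, Hosseini, Myzelev, Narnapatti, and
Vasileuski~\cite{FHMNV}, who used it to prove a topological form of the
Figiel--Lindenstrauss--Milman inequality~\cite{FLM77}. Inequality~\eqref{eq:trace}
is a version of their estimate. The conversion of covers into rules goes back
to~\cite{CMY23}. From~\cite{Zhang} we take the passage from a model of $\conv C$ to
a cover through Gibbs weights and the staircase rounding (Section 14 there), as
well as the coupling of two soft maxima (Section 23). That paper also uses general
position at half the dimension, once, to obtain the bound $\lceil n/2\rceil$ for
large $n$ (Section 18), and the smoothing in its main proof depends on the
codimension, as ours does.

Lemma~\ref{lem:exchange} is a quantitative instance of a known principle for
separating compacta in the metastable range; see Spie\.z and
Toru\'nczyk~\cite{ST91} and Dranishnikov, Repov\v s, and
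\v S\v cepin~\cite{DRS93}. The device of deleting one coordinate and applying
general position to the projections also occurs in the geometric proof of homotopy
excision~\cite[Theorem 4.23]{Hatcher}. The volume count in Section~\ref{sec:flow}
is in the spirit of the dimension bounds for attractors of Douady and
Oesterl\'e~\cite{DO80}. Our contribution is the halving scheme, together with the
flow argument that supplies its input. No result of the works cited here is assumed.

\subsection{Organization}
Section~\ref{sec:def} contains the definitions and Section~\ref{sec:overview} an
outline. Section~\ref{sec:rule} reduces learning to width.
Sections~\ref{sec:flow} and~\ref{sec:exchange} deal with the two obstacles, and
Section~\ref{sec:halving} proves the theorems.

\section{Definitions and basic estimates}\label{sec:def}
Let $C\subseteq\{\pm1\}^n$ be nonempty. The loss of a hypothesis $h\in\{\pm1\}^n$
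under a distribution $\mu$ on $[n]\times\{\pm1\}$ is
$\loss_\mu(h)=\mu\{(i,b):h_i\ne b\}$. We call $\mu$ realizable if some member of
$C$ has loss zero. The realizable distributions form a finite union of simplices,
hence a compact space $\Delta_C$, which we equip with the total variation distance
$d_{\rm TV}$. A learning rule maps finite samples to hypotheses.

\begin{definition}[List replicability]
For $\varepsilon>0$, let $\lr(C,\varepsilon)$ be the least $\ell$ for which some
rule has the following property. For each $\delta>0$ there is a sample size $T$
such that each $\mu\in\Delta_C$ has a list of at most $\ell$ hypotheses, all of
loss at most $\varepsilon$, that contains the output on $T$ independent draws from
$\mu$ with probability at least $1-\delta$.

Let $\LR(C,\varepsilon)$ be the least multiplicity of a finite closed cover of
$\Delta_C$ in which each member is labeled by a hypothesis of loss at most
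$\varepsilon$ on that member. Here multiplicity means the largest number of members
with a common point. The suprema over $\varepsilon>0$ are $\lr(C)$ and $\LR(C)$. A
sign matrix is identified with the class of its rows.
\end{definition}

Apart from learning rules, all maps are continuous. We write $|\cdot|$ for the
Euclidean norm and $e_1,\ldots,e_n$ for the standard basis. For a map $g$, the
number $\|g\|_\infty$ is the supremum of $\|g(x)\|_\infty$. A polyhedron is a
nonempty finite union of convex polytopes in a Euclidean space. It has
triangulations of arbitrarily small mesh.

\begin{definition}[Models and width]
A \emph{$k$-model} of a convex polytope $P\subset\R^n$ consists of a polyhedron $X$
of dimension at most $k$ and maps $p:P\to X$ and $g:X\to P$. Its \emph{error} is
$\max_{z\in P}\|g(p(z))-z\|_\infty$. The infimum of the errors of all $k$-models is
$w_k(P)$.
\end{definition}
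This is a form of the Alexandrov width. The identity model shows that $w_k(P)=0$
for $k\ge n$.

For a finite nonempty set $V\subset\R^n$ and $\alpha>0$, the \emph{soft maximum} is
\[
 \Phi(u)=\Phi_{V,\alpha}(u)=\frac1\alpha\ln\sum_{v\in V}e^{\alpha\langle v,u\rangle}.
\]
Let $v\in V$ be random, with probabilities proportional to
$e^{\alpha\langle v,u\rangle}$. Differentiation gives
\begin{equation}\label{eq:derivatives}
 \nabla\Phi(u)=\E v\in\conv V,\qquad
 0\preceq\nabla^2\Phi(u)=\alpha\operatorname{Cov}(v)\preceq\alpha\,\E\,vv^{\mathsf T}.
\end{equation}
We also have
\begin{equation}\label{eq:softmax}
 \max_{z\in\conv V}\langle z,u\rangle\le\Phi(u)
 \le\langle\nabla\Phi(u),u\rangle+\frac{\ln|V|}\alpha .
\end{equation}
The first inequality follows by keeping only the largest term of the sum. The
second is the convexity inequality
$\Phi(0)\ge\Phi(u)-\langle\nabla\Phi(u),u\rangle$.

\section{Overview of the proof of the upper bound}\label{sec:overview}
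From now on $C\subset[-1,1]^n$ has $m\ge2$ points, and
\[
 P=\conv C,\qquad D=\ln m\,\ln(2n).
\]
Only Proposition~\ref{prop:rule} and Theorem~\ref{thm:main} require the points to
be sign vectors. That proposition turns a $k$-model of error less than one into a
rule with lists of size $k+1$, at every accuracy.

To find such a model, we start from $P$ itself and repeat the following step.
Suppose $g:X\to P$ comes from a model of dimension about $2s$, and let $Y$ be a
fine grid of flats of codimension about $s$.
\begin{enumerate}[leftmargin=2em]
\item Proposition~\ref{prop:displace} moves $Y$ off $P$, and hence off $g(X)$, by
less than $2\sqrt{D/s}$.
\item Lemma~\ref{lem:exchange} puts $Y$ back and moves $g$ off $Y$ instead, with
the same bound.
\item Proposition~\ref{prop:halving} rounds the new image to a polyhedron of
dimension about $s$ and returns it to $P$.
\end{enumerate}
The step costs $4\sqrt{D/s}$ in error. These costs increase geometrically as the
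dimension falls, so the total error is a constant multiple of the last one.

\section{From models to learning rules}\label{sec:rule}
A Gibbs average assigns to each realizable distribution a point of $P$ that nearly
reproduces its labels. An approximation of that point with error less than one
still has the correct signs on almost all of the mass.

\begin{proposition}[Model-to-rule conversion]\label{prop:rule}
If $C\subseteq\{\pm1\}^n$ and $w_k(P)<1$, then $\LR(C)\le k+1$ and $\lr(C)\le k+1$.
\end{proposition}
\begin{proof}
Fix $\varepsilon>0$ and a $k$-model $(X,p,g)$ of error at most $1-2\eta$, where
$\eta>0$.

\proofstep{A cover of the model.}
Triangulate $X$ so that the $g$-image of each simplex has $\ell_\infty$-diameter at
most $\eta$. For a vertex $v$, let $X_v$ be the closed set on which the barycentric
coordinate of $v$ is at least as large as every other one. These sets cover $X$. If
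$x\in X_v$, then $v$ is a vertex of the smallest simplex containing $x$. Hence the
multiplicity is at most $k+1$, and
\begin{equation}\label{eq:vertex}
 p(z)\in X_v\quad\Longrightarrow\quad\|g(v)-z\|_\infty\le1-\eta.
\end{equation}
Let $h^v$ be the vector of signs of $g(v)$, with zero counted as positive.

\proofstep{A cover of the distributions.}
Put $\alpha=2\ln m/(\eta\varepsilon)$. For $\mu\in\Delta_C$ define
\[
 u^\mu=\E_{(i,b)\sim\mu}[b\,e_i],\qquad z^\mu=\nabla\Phi_{C,\alpha}(u^\mu)\in P.
\]
The sets $G_v=\{\mu:p(z^\mu)\in X_v\}$ form a closed cover of $\Delta_C$ of
multiplicity at most $k+1$. A concept $c$ realizing $\mu$ has
$\langle c,u^\mu\rangle=1$, so~\eqref{eq:softmax} gives
\[
 \E_{(i,b)\sim\mu}[1-bz^\mu_i]=1-\langle z^\mu,u^\mu\rangle
 \le\frac{\ln m}\alpha=\frac{\eta\varepsilon}2 .
\]
The variable $1-bz^\mu_i$ is nonnegative. If $\mu\in G_v$ and $h^v_i\ne b$, then
$b\,g(v)_i\le0$, so this variable is at least $\eta$ by~\eqref{eq:vertex}. Markov's
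inequality gives $\loss_\mu(h^v)\le\varepsilon/2$ on $G_v$. Thus
$\LR(C,\varepsilon)\le k+1$.

\proofstep{The rule.}
Each point of $\Delta_C$ has a neighborhood that meets only the sets $G_v$
containing the point. By the Lebesgue number lemma, there is
$0<\kappa\le\varepsilon/2$ such that every closed $\kappa$-ball in $\Delta_C$ meets
at most $k+1$ of the sets. Order the vertices. The rule outputs $h^v$ for the first
$v$ such that $G_v$ contains the empirical distribution $\widehat\mu$. On an empty
or unrealizable sample it outputs a fixed hypothesis.

The list of $\mu$ consists of those $h^v$ for which $G_v$ meets the closed
$\kappa$-ball about $\mu$. It has at most $k+1$ members, each of loss at most
$\varepsilon/2+\kappa\le\varepsilon$. Almost surely $\widehat\mu\in\Delta_C$, and
then the output is on the list whenever $d_{\rm TV}(\widehat\mu,\mu)\le\kappa$.
Since $\mu$ has at most $n$ atoms, a sample of size $T$ satisfies
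\[
 \E\,d_{\rm TV}(\widehat\mu,\mu)\le\frac12\sum_{(i,b)}\sqrt{\mu(i,b)/T}
 \le\frac12\sqrt{n/T}.
\]
By Markov's inequality, any $T\ge n/(2\kappa\delta)^2$ gives confidence $1-\delta$
for all $\mu$. Thus $\lr(C,\varepsilon)\le k+1$.
\end{proof}

\section{Small displacements from a trace estimate}\label{sec:flow}
This section is the source of the two logarithms. For each point $y$ we run a flow
whose escaping trajectories indicate a short way out of $P$. The flow expands
volume at a rate close to $n$, while its sensitivity to $y$ grows at a rate close
to one. A union bound then finds a single initial point that escapes for all $y$ in
a polyhedron of large enough codimension.

\begin{proposition}[Displacement]\label{prop:displace}
Let $1\le j\le n$, let $Y\subset\R^n$ be a polyhedron of dimension at most $n-j$,
and let $\tau>2\sqrt{D/j}$. There is a map $\rho:Y\to\R^n$ with
$\|\rho\|_\infty\le\tau$ such that $y+\rho(y)\notin P$ for every $y\in Y$.
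\end{proposition}
\begin{proof}
Choose $\tau_0$ with $2\sqrt{D/j}<\tau_0<\tau$, and put
\[
 \alpha=\frac{2\ln m}{\tau_0},\qquad\beta=\frac{2\ln(2n)}{\tau_0},\qquad
 \phi=\Phi_{C,\alpha},\qquad f=\Phi_{\{\pm e_1,\ldots,\pm e_n\},\beta}.
\]
Then $\alpha\beta<j$ and $\phi(0)+f(0)=\tau_0$. For $r\in\R^n$ we abbreviate
\[
 u=\nabla f(r),\qquad F=\nabla^2f(r),\qquad H=\nabla^2\phi(u).
\]
By~\eqref{eq:derivatives}, $\|u\|_1\le1$, $\|\nabla\phi(u)\|_\infty\le1$, and
$H\succeq0$. Moreover $F\succ0$, since the points $\pm e_i$ lie in no affine
hyperplane. Let $c\in C$ and $v\in\{\pm e_i\}$ be independent, with the
distributions in~\eqref{eq:derivatives} for $H$ and $F$. The trace of a product of
two positive semidefinite matrices is monotone in each factor, so
\begin{equation}\label{eq:trace}
 \tr(HF)\le\alpha\beta\,\E\langle c,v\rangle^2\le\alpha\beta.
\end{equation}

\proofstep{The energy.}
For $y\in\R^n$ define
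\[
 \mathcal E_y(r)=\phi(u)+f(r)-\langle u,y+r\rangle .
\]
Since $\nabla f(0)=0$, we have $\mathcal E_y(0)=\tau_0$. By compactness of $Y$,
there is an open ball $U$ about the origin on which $\mathcal E_y<\tau$ for all
$y\in Y$. A long vector of low energy gives the displacement we want:
\begin{equation}\label{eq:exit}
 \|r\|_\infty\ge\tau\ \text{ and }\ \mathcal E_y(r)<\tau
 \quad\Longrightarrow\quad y+\frac{\tau r}{\|r\|_\infty}\notin P.
\end{equation}
Indeed, put $\lambda=\tau/\|r\|_\infty\le1$. If $y+\lambda r\in P$,
then~\eqref{eq:softmax} gives $\phi(u)\ge\langle u,y+\lambda r\rangle$. Also
$f(r)\ge\|r\|_\infty\ge\langle u,r\rangle$. Therefore
$\mathcal E_y(r)\ge\|r\|_\infty-(1-\lambda)\langle u,r\rangle
\ge\lambda\|r\|_\infty=\tau$.

\proofstep{The flow.}
Let $r_t(y,a)$ be the solution at time $t$ of
\begin{equation}\label{eq:flow}
 \dot r=r+y-\nabla\phi(\nabla f(r)),\qquad r_0=a.
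\end{equation}
The vector field is smooth and its derivative $I-HF$ is bounded. So the solution
exists for all time and is smooth in $(y,a)$, and $a\mapsto r_t(y,a)$ is a
diffeomorphism of $\R^n$. The chain rule gives
$\nabla\mathcal E_y(r)=F(\nabla\phi(u)-y-r)$. Along a trajectory, therefore,
\begin{equation}\label{eq:descent}
 \frac{d}{dt}\mathcal E_y(r)=-\langle\dot r,F\dot r\rangle\le0.
\end{equation}
Choose $R>\max\{\tau,2\}$ so that $Y$ lies in the cube $Q=[2-R,R-2]^n$. It suffices
to find $t\ge0$ and $a\in U$ such that
\begin{equation}\label{eq:escape}
 \|r_t(y,a)\|_\infty>R\qquad\text{for every }y\in Y.
\end{equation}
By~\eqref{eq:descent} and~\eqref{eq:exit}, the map
$\rho(y)=\tau r_t(y,a)/\|r_t(y,a)\|_\infty$ then has the required properties.

\proofstep{Expansion of volume.}
Put $\Omega=[-2R,2R]^n$. By~\eqref{eq:trace}, the vector field has divergence at
least $n-\alpha\beta$. Liouville's formula shows that the Jacobian determinant of
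$a\mapsto r_t(y,a)$ is at least $e^{(n-\alpha\beta)t}$. Hence, for each $y$ and
$t\ge0$,
\begin{equation}\label{eq:volume}
 \operatorname{vol}\{a:r_t(y,a)\in\Omega\}\le(4R)^ne^{-(n-\alpha\beta)t}.
\end{equation}

\proofstep{Dependence on $y$.}
Since $\alpha\beta<j$, we can fix $\eta>0$ with
\begin{equation}\label{eq:eta}
 (1+\eta)(n-j)<n-\alpha\beta.
\end{equation}
Below, $K$ denotes positive constants that may change from line to line. They may
depend on all the data fixed so far, but not on $t$, $y$, or $a$. We claim that
there is such a constant $K_0$ for which
\begin{equation}\label{eq:sensitivity}
 y\in Q,\ \ r_t(y,a)\in\Omega\quad\Longrightarrow\quad
 \|\partial_yr_t(y,a)\|_{2\to2}\le K_0e^{(1+\eta)t}.
\end{equation}

For $y\in Q$, equation~\eqref{eq:flow} shows that a coordinate of $r$ of absolute
value at least $R$ moves away from zero. A trajectory that is in $\Omega$ at time
$t$ has therefore been in $\Omega$ throughout $[0,t]$. On this compact set,
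$K^{-1}I\preceq F\preceq KI$, the third derivatives of $f$ are bounded, and
$|\mathcal E_y|\le K$. Integrating~\eqref{eq:descent} gives
\begin{equation}\label{eq:action}
 \int_0^t|\dot r|^2\le K.
\end{equation}
Let $\xi$ be the derivative of the trajectory with respect to $y$ in the direction
of a Euclidean unit vector $b$. It starts at zero and satisfies
$\dot\xi=\xi+b-HF\xi$. For $W=\langle\xi,F\xi\rangle$ we obtain, on $[0,t]$,
\begin{align*}
 \dot W&=2W+2\langle b,F\xi\rangle-2\langle HF\xi,F\xi\rangle
          +\langle\xi,\dot F\xi\rangle\\
 &\le2W+K\sqrt W+K|\dot r|\,W\\
 &\le(2+2\eta+K|\dot r|^2)\,W+K.
\end{align*}
The first inequality uses $H\succeq0$ and the bounds on $\Omega$. The second uses
$K\sqrt W\le\eta W+K^2/(4\eta)$ and $K|\dot r|\le\eta+K^2|\dot r|^2/(4\eta)$.
Gr\"onwall's inequality and~\eqref{eq:action} give $W\le Ke^{(2+2\eta)t}$ at time
$t$. Since $|\xi|^2\le KW$, this proves~\eqref{eq:sensitivity}.

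\proofstep{The union bound.}
As $\dim Y\le n-j$, there is a set $Y_t\subseteq Y$ of at most
$Ke^{(1+\eta)(n-j)t}$ points such that every $y\in Y$ has some $y'\in Y_t$ with
$|y-y'|<RK_0^{-1}e^{-(1+\eta)t}$.

Suppose that~\eqref{eq:escape} fails at $y$. Then $r_t(y',a)\in\Omega$. Otherwise,
follow the segment from $y$ to $y'$, which lies in $Q$, up to the first point $y''$
with $r_t(y'',a)\in\partial\Omega$. The bound~\eqref{eq:sensitivity} holds on this
part of the segment and gives the contradiction
$R\le|r_t(y'',a)-r_t(y,a)|<R$.

By~\eqref{eq:volume}, the initial points $a$ for which~\eqref{eq:escape} fails thus
lie in a set of volume at most
\[
 Ke^{(1+\eta)(n-j)t}e^{-(n-\alpha\beta)t}.
\]
This tends to zero by~\eqref{eq:eta}. For large $t$ it is less than the volume of
$U$, so some $a\in U$ satisfies~\eqref{eq:escape}.
\end{proof}

\section{Exchange of displacements and general position}\label{sec:exchange}
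We now transfer a displacement from one polyhedron to another. Consider a line
parallel to a coordinate axis through a point of the first polyhedron. In the range
of dimensions below, this line generically meets the displaced second polyhedron at
most once. The two points can then slide along the line together, which undoes that
coordinate of the displacement without a collision.

\begin{lemma}[Exchange lemma]\label{lem:exchange}
Let $X$ and $Y\subset\R^n$ be polyhedra with
\[
 \dim X+2\dim Y<2(n-1).
\]
Let $g:X\to\R^n$ and $\rho:Y\to\R^n$ be maps such that $\|\rho\|_\infty<\tau$ and
$g(x)\ne y+\rho(y)$ for all $x\in X$, $y\in Y$. Then there is a map
$\widetilde g:X\to\R^n\setminus Y$ with $\|\widetilde g-g\|_\infty<\tau$.
\end{lemma}
\begin{proof}
By compactness, the hypotheses survive a uniformly small change of $\rho$. By the
Weierstrass theorem we may thus assume that $\rho$ is polynomial. Choose $\eta>0$
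with $\|\rho\|_\infty\le\tau-2\eta$. Let $\mathcal A$ be the vector space of affine
maps $\R^n\to\R^n$. Let $\mathcal U\subset\mathcal A$ be an open neighborhood of
the identity whose members $L$ are invertible and satisfy
$\|L^{-1}z-z\|_\infty<\eta$ for all $z$ within $\ell_\infty$-distance $\tau$ of
$g(X)$.

\proofstep{The induction.}
Write $\rho^{(i)}$ for $\rho$ with its first $i$ coordinates replaced by zero. For
$i=0,\ldots,n$ we find $L\in\mathcal U$ and a map $\psi:X\to\R^n$ such that
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\psi(x)\ne Ly+\rho^{(i)}(y)$ for all $x\in X$ and $y\in Y$;
\item $|\psi_l-g_l|<\tau-\eta$ on $X$ for $l\le i$, and $|\psi_l-g_l|<\eta$ on $X$
for $l>i$.
\end{enumerate}
For $i=0$, take $\psi=g$ and the identity for $L$. For $i=n$ we have
$\rho^{(n)}=0$, and $\widetilde g=L^{-1}\circ\psi$ proves the lemma.

Suppose that $(L,\psi)$ satisfies (a) and (b) for $i-1$. Both conditions are open,
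so we may assume that $\psi$ is polynomial, and we may still vary $L$ in a small
open set. Let $\pi:\R^n\to\R^{n-1}$ delete coordinate $i$. Call $y\in Y$ a
\emph{partner} of $x\in X$ if
\[
 \Theta(x,y,L):=\pi\bigl(Ly+\rho^{(i)}(y)-\psi(x)\bigr)=0.
\]

\proofstep{Partners are generically unique.}
Triangulate $X$ and $Y$, and fix relatively open simplices $\sigma$ of $X$ and
$\omega,\omega'$ of $Y$. On the manifold of all
$(x,y,y',L)\in\sigma\times\omega\times\omega'\times\mathcal A$ with $y\ne y'$,
consider the smooth map
\[
 (x,y,y',L)\longmapsto\bigl(\Theta(x,y,L),\Theta(x,y',L)\bigr)\in\R^{2(n-1)}.
\]
Its derivative in $L$ is surjective, because the values of an affine map at two
distinct points can be prescribed freely. Its zero set is therefore empty or a
manifold of dimension at most
\[
 \dim\mathcal A+\dim X+2\dim Y-2(n-1)<\dim\mathcal A.
\]
The projection of this manifold to $\mathcal A$ has measure zero. There are
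finitely many triples of simplices, so we can choose $L$, keeping (a) and (b) for
$i-1$, such that no point of $X$ has two partners.

\proofstep{Transfer of one coordinate.}
The pairs $(x,y)$ in which $y$ is the partner of $x$ form a compact set that
projects injectively to $X$. Hence the points with a partner form a closed set, on
which the partner $y(x)$ is a continuous function of $x$. By Tietze's theorem, the
function $x\mapsto\rho_i(y(x))$ extends to a map $\theta:X\to\R$ with
$|\theta|\le\tau-2\eta$. If no point has a partner, take $\theta=0$.

The map $\psi'=\psi-\theta e_i$ satisfies (b) for $i$. Suppose that
$\psi'(x)=Ly+\rho^{(i)}(y)$. Applying $\pi$ shows that $y$ is the partner of $x$.
Thus $\theta(x)=\rho_i(y)$, and
\[
 \psi(x)=Ly+\rho^{(i)}(y)+\rho_i(y)e_i=Ly+\rho^{(i-1)}(y).
\]
This contradicts (a) for $i-1$. Hence $(L,\psi')$ satisfies (a) for $i$, and the
induction is complete.
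\end{proof}

\section{Halving the dimension and the proof of the upper bound}\label{sec:halving}
\subsection{One halving step}
The bounds of the last two sections depend on $Y$ only through its dimension. We
can therefore apply them to an arbitrarily fine grid, for which rounding costs
arbitrarily little.

\begin{proposition}[Halving]\label{prop:halving}
For every integer $s\ge1$,
\[
 w_{s+1}(P)\le w_{2s+1}(P)+4\sqrt{D/s}.
\]
\end{proposition}
\begin{proof}
Put $j=s+2$ and $\tau=2\sqrt{D/s}$. We may assume $j\le n$, since otherwise
$w_{s+1}(P)=0$. Let $(X,p,g)$ be a $(2s+1)$-model with error $\gamma$, and fix a
mesh $\zeta>0$.

\proofstep{Avoiding the grid.}
Let $Y$ consist of the points of $[-1-\tau,1+\tau]^n$ with at least $j$ coordinates
in $\zeta\Z$. This is a polyhedron of dimension $n-j$, and
\[
 \dim X+2\dim Y\le2s+1+2(n-s-2)=2n-3.
\]
Proposition~\ref{prop:displace}, applied with a number strictly between
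$2\sqrt{D/j}$ and $\tau$, gives a map $\rho$ with $\|\rho\|_\infty<\tau$ and
$y+\rho(y)\notin P$ for all $y\in Y$. Since $g(X)\subseteq P$,
Lemma~\ref{lem:exchange} gives $\widetilde g:X\to\R^n\setminus Y$ with
$\|\widetilde g-g\|_\infty<\tau$. Each point $\widetilde g(x)$ lies in
$[-1-\tau,1+\tau]^n$, so fewer than $j$ of its coordinates belong to $\zeta\Z$.

\proofstep{Rounding.}
The $j$th smallest of the numbers
$\operatorname{dist}(\widetilde g_i(x),\zeta\Z)$, $i\in[n]$, is a positive
continuous function on $X$. It therefore exceeds some $\kappa\in(0,\zeta/2)$
everywhere. Let $S:\R\to\R$ be the continuous staircase that equals
$(l+\frac12)\zeta$ on $[l\zeta+\kappa,(l+1)\zeta-\kappa]$ for each $l\in\Z$ and is
affine on the gaps. It moves each number by at most $\zeta$. Applying $S$ to every
coordinate of $\widetilde g$ gives a map $q:X\to\R^n$ with
$\|q-g\|_\infty\le\tau+\zeta$.

At most $j-1=s+1$ coordinates of $q(x)$ lie outside $\zeta(\Z+\frac12)$. So $q(x)$
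belongs to a closed cell of dimension at most $s+1$ of the cubical grid with vertex
set $\zeta(\Z+\frac12)^n$. Let $X'$ be the union of the finitely many such cells
that meet $q(X)$. It is a polyhedron of dimension at most $s+1$ containing $q(X)$.

\proofstep{Returning to $P$.}
Every point of $X'$ is within $\ell_\infty$-distance $\tau+2\zeta$ of $P$.
Triangulate $X'$, send each vertex to an $\ell_\infty$-nearest point of $P$, and
extend affinely on simplices. By convexity of $P$ and of the norm, this defines a
map $g':X'\to P$ that moves each point by at most $\tau+2\zeta$. Thus
$(X',q\circ p,g')$ is an $(s+1)$-model with error at most $\gamma+2\tau+3\zeta$.
Let $\zeta\to0$ and take the infimum over $\gamma$.
\end{proof}

\subsection{Proof of the logarithmic-product bound}
\begin{proof}[Proof of Theorem~\ref{thm:width}]
Apply Proposition~\ref{prop:halving} with $s,2s,4s,\ldots$. Since $w_k(P)=0$ for
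$k\ge n$,
\[
 w_{s+1}(P)\le4\sqrt{D/s}\,\sum_{i\ge0}2^{-i/2}
 =(8+4\sqrt2)\sqrt{D/s}<14\sqrt{D/s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $m=1$, both invariants equal one, and $1<196(\ln2)^2$. Let $m\ge2$ and
$s=\lceil196D\rceil$. Theorem~\ref{thm:width} gives $w_{s+1}(P)<1$. By
Proposition~\ref{prop:rule}, both $\lr(C)$ and $\LR(C)$ are at most
\[
 s+2\le196\ln m\,\ln(2n)+3\le196\ln(2m)\ln(2n),
\]
where the last step uses $196(\ln2)^2>3$.

An $N\times M$ sign matrix has at most $N$ distinct rows, and
$\ln(2k)\le2\ln2\,\log_2k$ for $k\ge2$. The matrix bounds follow because
$784(\ln2)^2<377$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BHHLT}
A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak.
Sign-rank, index, and list replicability: connections and separations.
arXiv:2606.18236, 2026.

\bibitem{CMY23}
Z.~Chase, S.~Moran, and A.~Yehudayoff.
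Stability and replicability in learning.
In \emph{Proceedings of FOCS}, 2023.

\bibitem{DPVV23}
P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V. Vinodchandran.
List and certificate complexities in replicable learning.
In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{DO80}
A.~Douady and J.~Oesterl\'e.
Dimension de Hausdorff des attracteurs.
\emph{C. R. Acad. Sci. Paris S\'er. A} 290 (1980), 1135--1138.

\bibitem{DRS93}
A.~N. Dranishnikov, D.~Repov\v s, and E.~V. \v S\v cepin.
On intersections of compacta in Euclidean space: the metastable case.
\emph{Tsukuba J. Math.} 17 (1993), 549--564.

\bibitem{FLM77}
T.~Figiel, J.~Lindenstrauss, and V.~D. Milman.
The dimension of almost spherical sections of convex bodies.
\emph{Acta Math.} 139 (1977), 53--94.

\bibitem{FHMNV}
F.~Frick, K.~Hosseini, E.~Myzelev, A.~Narnapatti, and A.~Vasileuski.
Superpolynomial lower bounds for vertex numbers of real projective space
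triangulations via a topological Figiel--Lindenstrauss--Milman theorem.
arXiv:2609.10402, version of September 9, 2026.

\bibitem{Hatcher}
A.~Hatcher.
\emph{Algebraic Topology}.
Cambridge University Press, 2002.

\bibitem{ST91}
S.~Spie\.z and H.~Toru\'nczyk.
Moving compacta in $\R^m$ apart.
\emph{Topology Appl.} 41 (1991), 193--204.

\bibitem{Zhang}
G.~Zhang.
Sharp logarithmic-product bounds for list replicability of sign matrices.
arXiv:2611.10408, 2026.
\end{thebibliography}
\end{document}
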